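# The Worst Case of Cycle-Based Bounds for Kemeny Rankings in Elections without Pairwise Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Search algorithms for Kemeny rankings rely on lower bounds obtained by packing cycles in the pairwise majority graph. Conitzer, Davenport, and Kalagnanam showed that a linear program gives the best such bound, and proposed packing short cycles greedily as a faster alternative. We study how much each approach can lose, measured by the total majority margin that a ranking overturns. We consider elections with $n$ voters, any number of candidates, and no pairwise ties (which is automatic for odd $n$). Restricting the program to cycles of length at most $k$ loses a factor of $\Theta(1+n/k^2)$ in the worst case. The full program is within $O(\log n\log\log n)$ of the optimum, and can be $\Omega(\log n)$ away. Packing shortest cycles first is within $O(n^{1/3}\log^{2/3}n)$ of the optimum, and can be $\Omega(n^{1/3})$ away however it chooses among shortest cycles. The examples exist for every large odd $n$. If pairwise ties are allowed, none of these bounds has a guarantee that depends on $n$ alone.

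## Introduction

In *rank aggregation*, several rankings (or *votes*) over a set of candidates must be merged into one. The *Kemeny rule* [12] selects a ranking with the fewest pairwise disagreements with the votes. Finding such a ranking is NP-hard [2], and Peters recently showed that three votes suffice for this [16]. Exact methods therefore use search, and need lower bounds to prune it.

Davenport and Kalagnanam [6] obtained bounds from edge-disjoint cycles in the pairwise majority graph. Conitzer, Davenport, and Kalagnanam [5] allowed the cycles to overlap, and showed that the best resulting bound is the value of a polynomial-size linear program. Because that program is slow, they also proposed a greedy method that handles short cycles first. They ordered these bounds by strength, but did not determine how far apart they can be.

For general weighted graphs on $m$ vertices, the linear program is within $O(\log m\log\log m)$ of the optimum [17; 9]. However, elections often have many candidates and few voters (the experiments in [5] use five), so it is natural to ask for guarantees in terms of the number $n$ of voters. Without pairwise ties, the majority graph is a tournament with weights between $1$ and $n$. The analysis of Ailon, Charikar, and Newman [1] then shows that 3-cycles come within a factor $3n$. Combining threshold rounding with a theorem of Fox, Keevash, and Sudakov [10] gives $O(k+n/k)$ for cycles of length at most $k$. The same theorem gives $O(\sqrt n)$ for both the linear program and the shortest-first greedy method. These are the best earlier guarantees in terms of $n$ alone that we know of. Bounded weight ratios have also been used to obtain approximation schemes for ranking [13] and logarithmic guarantees for correlation clustering [11].

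In this paper, we improve these guarantees and construct elections that limit any further improvement. For elections without pairwise ties, cycles of length $\Theta(\sqrt n)$ turn out to be necessary and sufficient to guarantee a constant fraction of the linear programming bound. The worst-case ratio of the optimum to the program is $\log n$, up to a factor $O(\log\log n)$. For the shortest-first method it is $n^{1/3}$, up to a factor $O(\log^{2/3}n)$.

## Definitions

### The Kemeny cost and its bounds

There are $n\ge3$ votes, each a strict ranking of the candidate set $V$. The *majority graph* has an edge $e=(a,b)$ if more votes prefer $a$ to $b$ than $b$ to $a$, and its weight $w_e$ is the difference. The election is *tie-free* if every pair is joined by an edge.

Following [5], let $OPT$ be the minimum total weight of the edges that a ranking disagrees with. Equivalently, it is the minimum weight of a set of edges whose deletion leaves no directed cycle. All our ratios refer to this objective, which omits the disagreements that every ranking must incur.

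Let $\mathcal C_k$ be the set of directed cycles with at most $k$ edges, where $k\ge3$. The following programs are dual to each other, and have nonnegative variables.

**Linear Program 1**
maximize $\sum_{c\in\mathcal C_k}y_c$
subject to $\sum_{c\ni e}y_c\le w_e$ for every edge $e$

**Linear Program 2**
minimize $\sum_e w_ex_e$
subject to $x(c):=\sum_{e\in c}x_e\ge1$ for every $c\in\mathcal C_k$

Write $B_k$ for their value, and $LP$ for the value with no limit on length. Then $B_3\le B_4\le\dots\le LP\le OPT$, and $LP$ is the common value of the three programs in [5]. Logarithms written $\log$ have base 2, and all hidden constants are absolute.

For a subgraph $H$ of the majority graph, a pair of vertices is *missing* if $H$ has no edge between them. Let $\gamma(W)$ count the missing pairs inside $W\subseteq V$. Put $\gamma=\gamma(V)$ and $p(W)=\gamma(W)/|W|^2$. We use two known facts.

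- If $H$ has no cycle of length at most 3, deleting at most $\gamma$ edges makes it acyclic [4].
- If $H$ has no cycle of length at most $k$, where $k\ge3$, deleting at most $800\gamma/k^2$ edges makes it acyclic [10].

### Building elections

Our examples use the method of McGarvey [15] and Erdős and Moser [8]. A *bilevel graph* is a vertex-disjoint union of complete bipartite graphs, each directed from one side $X_i$ to the other side $Y_i$. Matchings are a special case.

**Lemma 1** *Let $D$ be a directed graph without 2-cycles that is the union of $r$ bilevel graphs, with edge $e$ occurring in $\kappa_e$ of them. Let $n>2r$ be odd and $q=\lfloor(n-1)/2r\rfloor$. There is an election with $n$ voters in which each $e\in D$ has weight $2q\kappa_e\pm1$ and every other pair is joined by an edge of weight 1.*

**Proof:** For each bilevel graph, take the vote $X_1,Y_1,X_2,Y_2,\dots$, followed by the unused candidates. Form a second vote by reversing the first and then moving each $X_i$ just ahead of $Y_i$. The two votes agree exactly on the edges of that graph. Take $q$ copies of each such pair and one arbitrary vote, and pad with pairs of opposite votes. ■

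We call the edges outside $D$ *light*.

## Lower bounds based on short cycles

We begin with the simplest bounds. The *edge-disjoint bound* is the largest sum of minimum edge weights over a family of edge-disjoint cycles.

**Theorem 1** *In a tie-free election, both $B_3$ and the edge-disjoint bound are at least $OPT/(6n)$. For every odd $n$, the edge-disjoint bound can be 1 while $LP\ge n-2$.*

**Proof:** Take a maximal family of $s$ edge-disjoint 3-cycles. Both bounds are at least $s$. Delete the $3s$ edges of these cycles. By [4], deleting at most $3s$ more leaves no cycle, so $OPT\le6ns$.

For the example, apply Lemma 1 to the single edge $(b,a)$, with the additional vote $a\succ v_1\succ\dots\succ v_{n-2}\succ b$. Every cycle contains $(b,a)$ and a light edge, so the edge-disjoint bound is 1. The edge $(b,a)$ has weight $n-2$, so we can place weight 1 on each cycle $(a,v_i,b)$. ■

Overlapping cycles repair this example, but a limit on their length causes a loss of its own:

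**Theorem 2** *For every odd $n\ge7$ and every $k\ge3$, some election with $n$ voters has $LP/B_k=\Omega(n/k^2)$.*

**Proof:** Apply Lemma 1 to a cycle of length $k+1$, which is a union of three matchings. Then $LP\ge2q-1=\Omega(n)$. Every shorter cycle uses a light edge, and there are fewer than $k^2$ of these. ■

We will show that no tie-free election is worse by more than a constant factor. We split the candidates recursively around a pivot vertex, an idea also used in [4]. Let $p_0=10^{-4}$.

**Lemma 2** *If $|W|=N$ and $0<p(W)<p_0$, then some vertex of $H[W]$ has at least $N/10$ in-neighbors, at least $N/10$ out-neighbors, and at most $8p(W)N$ non-neighbors.*

**Proof:** Since $\gamma(W)\ge1$, we have $N>100$. Any set of at least $N/4$ vertices induces a graph of average out-degree at least $N/8-1/2-4p(W)N>N/10$. So fewer than $N/4$ vertices have out-degree below $N/10$, and likewise for in-degree. The average number of non-neighbors is $2p(W)N$, so at most $N/4$ vertices fail the third condition. ■

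A *splitting tree* is a finite binary tree of nonempty vertex sets, with root $V$, in which each inner node $W$ is the union of its children $W_1,W_2$. At an inner node put
$$\sigma(W)=|W|^2-|W_1|^2-|W_2|^2,\qquad \omega(W)=|W_1\cap W_2|.$$
At a leaf put $\sigma(W)=|W|^2$ and $\omega(W)=0$. The next proof adapts the concave potential used in the induction of [10].

**Lemma 3** *For every splitting tree and every $t>0$,*
$$\sum_W\sigma(W)\min(p(W),t)^2\le2t\gamma+t\sum_W\omega(W)^2.$$

**Proof:** Let $\Phi(W)=\min_{0\le\tau\le t}\big(2(t-\tau)\gamma(W)+\tau^2|W|^2\big)$. The minimum is attained at $\tau=\min(p(W),t)$. Use this same $\tau$ for both children. Since $\gamma(W_1)+\gamma(W_2)\le\gamma(W)+\omega(W)^2/2$, we get
$$\Phi(W_1)+\Phi(W_2)\le\Phi(W)-\tau^2\sigma(W)+t\,\omega(W)^2.$$
At a leaf, $\Phi(W)\ge\tau^2\sigma(W)$. Sum over the tree and use $\Phi(V)\le2t\gamma$. ■

The main step is that a small set of vertices cannot carry many long paths that are cheap under $x$.

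**Lemma 4** *Let $x$ be feasible for Linear Program 2, and let $1\le h\le k/2$. Consider a weighted family of paths inside a set $Y$, each with exactly $h$ edges and $x$-length at most $1/5$. If every edge carries weight at most $n$, then the total weight $z$ of the family is at most $2n|Y|^2/h^2$.*

**Proof:** Let $f_{ab}$ be the weight carried by $(a,b)$, and let $f_a=\sum_bf_{ab}$. Then $\sum_af_a=zh$.

Say that $b$ *reaches* $b'$ if some walk from $b$ to $b'$ has between 1 and $h$ edges and $x$-length at most $2/5$. Every closed walk with at most $k$ edges has $x$-length at least 1. Hence no vertex reaches itself, and no two vertices reach each other.

Let $R(a,b)$ be the set of vertices $b'$ with $f_{ab'}>0$ that $b$ does not reach. By the previous observation,
$$\sum_bf_{ab}|R(a,b)|\ \ge\ \frac1n\sum_b\sum_{b'\in R(a,b)}f_{ab}f_{ab'}\ \ge\ \frac{f_a^2}{2n}.$$

Along any path of the family, the sets $R(e)$ are disjoint. Indeed, suppose that $(a,b)$ precedes $(a',b')$ and $v\in R(a',b')$. The edge $(a',v)$ lies on some path of the family, so its $x$-value is at most $1/5$. Thus $b$ reaches $v$ through $a'$, and $v\notin R(a,b)$.

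Summing over the paths and applying the Cauchy-Schwarz inequality gives
$$z|Y|\ge\sum_{a,b}f_{ab}|R(a,b)|\ge\frac{(zh)^2}{2n|Y|}.\qquad■$$

**Theorem 3** *In every tie-free election and for every $k\ge3$, we have $LP\le(1+O(n/k^2))\,B_k$.*

**Proof:** For $k<8$ this follows from Theorem 1, so let $k\ge8$. Let $x$ be optimal for Linear Program 2 with limit $k$, and let $y$ be optimal for Linear Program 1 with no limit. Let $z_\varepsilon$ be the total $y$-weight of the cycles with $x(c)\le1-\varepsilon$. Then
$$LP\le\sum_cy_c\,x(c)+\int_0^1z_\varepsilon\,d\varepsilon\le B_k+\int_0^1z_\varepsilon\,d\varepsilon.$$
Let $\gamma_\varepsilon$ count the edges with $x_e\ge\varepsilon/2$. Since all weights are at least 1, we have $\int_0^1\gamma_\varepsilon\,d\varepsilon\le2\sum_ex_e\le2B_k$. It therefore suffices to prove $z_\varepsilon=O(n\gamma_\varepsilon/k^2)$.

Fix $\varepsilon>0$, and let $H$ consist of the edges with $x_e<\varepsilon/2$. The election is tie-free, so $\gamma=\gamma_\varepsilon$.

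Build a splitting tree as follows. A set $W$ is a leaf if $|W|=1$ or $p(W)\ge p_0$, and in the second case we call it *dense*. Otherwise choose a pivot $u$ by Lemma 2. (If $p(W)=0$, choose any vertex with an out-neighbor in $H[W]$.) Within $H[W]$, let $A$ consist of $u$ and its in-neighbors, let $A'$ be its out-neighbors, and let $Y$ be its non-neighbors. The children are $A\cup Y$ and $A'\cup Y$.

We have $\sigma(W)=2|A||A'|-|Y|^2$. If $p(W)>0$, this is at least $|W|^2/100$, and if $p(W)=0$, then $Y$ is empty. In both cases $\sigma(W)>0$ and
$$\omega(W)^2=|Y|^2\le6400\,\sigma(W)p(W)^2.$$
Apply Lemma 3 with $t=p_0$. Since $6400p_0<1$, its last term can be absorbed into the left side. This gives
$$\sum_{\text{inner nodes}}|Y|^2+\sum_{\text{dense leaves}}|W|^2=O(\gamma).\tag{1}$$

Now take a cycle $c$ with $x(c)\le1-\varepsilon$. It has more than $k$ edges. Follow it down the tree for as long as some child contains it. It either arrives at a dense leaf, or stops at a node where it meets both $A$ and $A'$.

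In the second case, $c$ has a subpath from $A'$ to $A$ whose interior lies in $Y$. At most two edges of $H$ close this subpath through $u$, giving a closed walk of $x$-length less than 1. That walk has more than $k$ edges, so the subpath has at least $k-3$ edges inside $Y$.

In either case, $c$ contains a path with at least $k-3$ edges inside one of the sets in (1). Put $h=\lfloor(k-3)/5\rfloor$. One of five consecutive $h$-edge pieces of this path has $x$-length at most $1/5$. Give that piece weight $y_c$. No edge $e$ carries more than $w_e\le n$. Applying Lemma 4 to each set in (1) gives $z_\varepsilon=O(n\gamma/k^2)$. ■

Thus the worst-case ratio $LP/B_k$ is $\Theta(1+n/k^2)$ for odd $n$. Moreover, cycles of length $O(\sqrt{n/\varepsilon})$ recover a $1-\varepsilon$ fraction of $LP$ in any tie-free election.

## Lower bounds based on linear programs

In this section, we compare the programs with $OPT$. The following example is essentially that of Alon and Seymour (see [17]), turned into an election.

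**Theorem 4** *For every sufficiently large odd $n$, some election with $n$ voters has $OPT/LP=\Omega(\log n)$. For every even $n\ge4$, the ratio is unbounded when pairwise ties are allowed.*

**Proof:** Lubotzky, Phillips, and Sarnak [14] construct 6-regular graphs on an even number $N$ of vertices, with girth $g=\Omega(\log N)$ and second eigenvalue at most $2\sqrt5$. The available values of $N$ come within a constant factor of every large number. By the eigenvalue bound, every bisection is crossed by $\Omega(N)$ edges.

Let $D$ be an Eulerian orientation of such a graph. Equally many edges cross a cut in each direction, so every ranking disagrees with $\Omega(N)$ edges.

Take $N=\Theta(\sqrt n)$, partition $D$ into $O(1)$ matchings, and apply Lemma 1. Then $OPT=\Omega(nN)$. Setting $x_e=1/g$ on $D$ and $x_e=1$ on the light edges shows that $LP=O(nN/g+N^2)$.

For even $n$, take $N$ arbitrarily large and subdivide every edge of $D$, as in [7]. The result is a union of two bilevel graphs, one of out-stars and one of in-stars. Four votes, padded with opposite pairs, give each of its edges weight 2 and leave all other pairs tied. Now $OPT=\Omega(N)$ and $LP=O(N/g)$. ■

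For the corresponding guarantee, we combine the region growing of Seymour [17] with the counting of breadth-first layers in [10]. The next lemma supplies the second ingredient.

**Lemma 5** *Let $H[W]$ be strongly connected, with $N\ge2$ vertices and edge lengths in $(0,1/10]$, such that every cycle has length at least 1. There is a vertex $u$ with the following property. Let $S_\rho$ be the set of vertices within distance $\rho$ from $u$ in $H[W]$. For every $0<\lambda\le1/10$ and at least three quarters of the radii $\rho\in[0.2,0.4]$, the number of edges of length at most $\lambda$ from $S_\rho$ to $W\setminus S_\rho$ is*
$$O\big(\lambda^2p(W)^2\,|S_\rho|\,|W\setminus S_\rho|\big).$$
*The same $u$ works when all edges are reversed. If $p(W)<p_0$, then $u$ is the vertex of Lemma 2.*

**Proof:** For any $u$ and $0.1\le\rho\le0.5$, the set $S_\rho$ contains all out-neighbors of $u$ and none of its in-neighbors. Write $s_-,s,s_+$ for the sizes of $S_{\rho-\lambda},S_\rho,S_{\rho+\lambda}$. The number of edges to be counted is at most $(s-s_-)(s_+-s)$.

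We use the following fact. If $\phi$ is nondecreasing, then the average of $\phi(\rho+\lambda)-\phi(\rho-\lambda)$ over $[0.2,0.4]$ is at most $10\lambda(\phi(0.5)-\phi(0.1))$.

Suppose that $p(W)<p_0$. A cycle with the fewest edges has at least ten edges and no chord, so $p(W)>0$. Take $u$ from Lemma 2. All vertices of $S_{0.5}\setminus S_{0.1}$ are non-neighbors of $u$. By Markov's inequality, $s_+-s_-=O(\lambda p(W)N)$ for three quarters of the radii. Both sides of the cut have at least $N/10$ vertices, and the claim follows.

Suppose instead that $p(W)\ge p_0$, and take any $u$. Put $\delta=\sqrt{s_+}-\sqrt{s_-}$. Then $s-s_-\le\min(s,2\delta\sqrt s)$ and $s_+-s\le2\delta\sqrt s+\delta^2$, so their product is at most $5\delta^2s$. Symmetrically, it is at most $5\delta'^2(N-s)$, where $\delta'=\sqrt{N-s_-}-\sqrt{N-s_+}$. For three quarters of the radii, $\delta+\delta'=O(\lambda\sqrt N)$. The product is then $O(\lambda^2N\min(s,N-s))=O(\lambda^2s(N-s))$. ■

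**Theorem 5** *In every tie-free election and for every $k\ge3$,*
$$OPT=O\big(n/k^2+\log n\log\log n\big)\,B_k.$$
*In particular, $OPT=O(\log n\log\log n)\,LP$.*

**Proof:** Theorem 1 covers $k<20$ and $n<400$. Since $B_k$ is nondecreasing in $k$, we may assume $20\le k\le\sqrt n$.

Let $x$ be optimal for Linear Program 2. Delete the edges with $x_e\ge1/20$, and call the remaining graph $H$. The deleted weight and $\gamma$ are both at most $20B_k$. Give each edge of $H$ the length $x_e+1/k\le1/10$. Every cycle then has length at least 1. The *volume* of an edge is $w_ex_e$, and $\mathrm{vol}(W)$ is the total volume in $H[W]$.

We recursively partition sets $W$ into two parts, deleting all edges of $H$ from one part to the other. This yields a splitting tree with $\omega=0$ and $\sigma(W)=2|W_1||W_2|$. Finally we delete all edges inside leaves, which leaves no cycle. If $H[W]$ is not strongly connected, we split it at no cost, so we only discuss the other case.

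*First stage.* Split while $|W|\ge2$ and $p(W)<1/n$. Lemma 5 with $\lambda=1/10$ gives a split of cost $O(np(W)^2\sigma(W))$. By Lemma 3 with $t=1/n$, these splits cost $O(\gamma)$ in total, and the resulting non-singleton sets $U$ satisfy
$$\sum_U|U|^2/n\le2\gamma.\tag{2}$$

*Second stage.* Within each $U$, split until $|W|=1$ or $|W|\le|U|/n^2$. The edges inside these leaves weigh at most $|U|^2/n$ in total.

To split a set $W$ of size $N$, take $u$ from Lemma 5. If its in-degree or out-degree is at most $N/n$, then $p(W)\ge p_0$. We split off $u$ at cost at most $N=O((n/k^2)p(W)^2\sigma(W))$.

Otherwise, every cut $S_\rho$ with $\rho\in[0.2,0.4]$ has $\sigma(W)\ge N^2/n$. No edge has both its tail within distance $0.4$ from $u$ and its head within distance $0.4$ to $u$, since this would give a closed walk of length at most $0.9$. Let $F(\rho)$ be the volume of the edges of $H[W]$ with tail in $S_\rho$. Reversing directions for this split if necessary, we may therefore assume $F(0.4)\le\mathrm{vol}(W)/2$.

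Let $g(\rho)$ be the weight of the edges of $H[W]$ with $x_e>1/k$ that leave $S_\rho$. Define
$$\eta=N^2/n^3,\qquad G(\rho)=\eta+\tfrac12\int_0^\rho g,\qquad M=8(\eta+\mathrm{vol}(W)).$$
Each of these edges has length at most $2x_e$, so $G\le\eta+F$. Also $8\le M/G\le16n^4$. Hence $\ln\ln(M/G)$ decreases by $O(\log\log n)$ in total. Its derivative is $-g/(2G\ln(M/G))$. So for three quarters of the radii in $[0.2,0.4]$,
$$g=O(\log\log n)\cdot G\ln(M/G).$$

Choose such a radius that also satisfies Lemma 5 with $\lambda=2/k$, and delete the edges from $S_\rho$ to $W\setminus S_\rho$. Those with $x_e\le1/k$ cost $O((n/k^2)p(W)^2\sigma(W))$. The others cost $g$. The function $t\ln(M/t)$ is increasing for $t\le M/4$, and $G\le2\max(\eta,F)\le M/4$. This leaves two cases.

- If $F<\eta$, then $g=O(\eta\log n\log\log n)=O(\sigma(W)/n)$.
- If $F\ge\eta$, then $g=O(\log\log n)\cdot F\log(\mathrm{vol}(W)/F)$, because $\mathrm{vol}(W)/F\ge2$. Charge this cost to the edges counted in $F$, in proportion to their volumes.

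*Total cost.* By Lemma 3 with $t=1$, the terms $(n/k^2)p(W)^2\sigma(W)$ sum to $O(n\gamma/k^2)$. By (2), the terms $\sigma(W)/n$ and the leaves contribute $O(\gamma)$.

Suppose that an edge is charged at $W$ and next at $W'$. Then $W'\subseteq S_\rho$, so $\mathrm{vol}(W')\le F$. The logarithms in its charges therefore telescope. Since $\mathrm{vol}(U)\le n|U|^2$ and every charged split has $F\ge|U|^2/n^7$, they sum to at most $8\log n$. All charges together are thus $O(\log n\log\log n)B_k$. ■

By Theorems 2, 4, and 5, for large odd $n$ the worst-case ratio $OPT/B_k$ is $\Theta(n/k^2)$ whenever $k^2\le n/(\log n\log\log n)$. For all larger $k$ it is determined up to a factor $O(\log\log n)$.

## Greedy cycle-based lower bounds

A *shortest-first run* repeats the following step until no cycle remains. It picks a cycle with the fewest edges, and subtracts from each of its edges the same positive integer, at most the smallest remaining weight on the cycle. Edges whose weight reaches zero are removed. The *value* of the run is the sum of these integers, and is a lower bound on $OPT$. This includes the MaxFlow procedure of [5] with integral flows, followed by shortest cycles once the 3-cycles are exhausted.

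A short cycle can use up edges that many longer cycles need. To exploit this, the example must have few candidates, since otherwise the light edges give the run too much value. We let the longer cycles share vertices, borrowing the layered graphs that Chekuri and Khanna [3] use against greedy algorithms for disjoint paths.

**Theorem 6** *For every sufficiently large odd $n$, there is an election with $n$ voters and $OPT>0$ in which every shortest-first run has value $O(OPT/n^{1/3})$.*

**Proof:** Let $K=h^2$. Start with a *ring* on vertices $v_i$, indexed modulo $K$. Join $v_i$ to $v_{i+1}$ both by a route $v_i\to a_i\to b_i\to v_{i+1}$ and by a detour with four edges and three new vertices. Call the edges $(a_i,b_i)$ *gates*.

Let $L_0$ be the set of all $b_i$, and let $L_{4K+1}$ be the set of all $a_i$. Add layers $L_1,\dots,L_{4K}$ of $h$ new vertices each, with all edges from each $L_j$ to $L_{j+1}$.

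Call this graph $D$. Put $\kappa_e=3$ on the ring edges other than gates, and $\kappa_e=1$ elsewhere. The layers form two bilevel graphs and the ring has bounded degree, so Lemma 1 applies with $q=\Theta(n)$. There are at most $10h^3$ candidates. Choose $h$ as large as possible with $100h^6\le q$. Then $K=\Theta(n^{1/3})$, and there are at most $q$ light edges.

Identify the gates with the pairs $(\alpha,\beta)\in\{1,\dots,h\}^2$. Close each gate into a cycle that uses vertex $\alpha$ of each odd layer and vertex $\beta$ of each even layer among $L_1,\dots,L_{4K}$. These cycles are edge-disjoint, so $OPT\ge K(2q-1)$.

Now consider any run. Steps that use a light edge contribute at most $q$. Call the other steps *heavy*. We claim that every heavy step uses all remaining gates.

Suppose that this has held so far and that some gate remains. All earlier heavy steps used that gate, so they contributed at most $2q$. The value so far is at most $3q<6q-1$, so all ring edges other than gates are still present. A cycle of $D$ through the new layers has more than $4K$ edges. Any other cycle of $D$ goes once around the ring and has at most $4K$ edges. The shortest such cycle uses every remaining gate, which proves the claim.

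Heavy steps therefore contribute at most $2q+1$ until the last gate is removed. After that, the only possible cycle of $D$ consists of the detours, and it contributes at most $6q+1$. The value is at most $9q+2$. ■

One step on a cycle of length $k$ might remove $k$ edges. The key to an almost matching guarantee is that, in a tournament, steps remove far fewer edges on average.

**Lemma 6** *In a tie-free election, suppose that a shortest-first run makes $s$ steps on cycles of length at most $k$. These steps remove $O(s\log^2k)$ edges.*

**Proof:** Cycle lengths never decrease during a run. Let $H_j$ be the graph after all steps on cycles of length less than $j$, so that $H_j$ has no closed walk with fewer than $j$ edges. Let $H=H_{k+1}$. The number of removed edges is then $\gamma$, and we may assume $\gamma>200s$.

Let $M(v)$ be the set of non-neighbors of $v$ in $H$, and put $\mu(v)=|M(v)|$, so that $\sum_v\mu(v)=2\gamma$. On the cycle of each step, mark a vertex $z$ with the smallest value of $\mu$. A shortest cycle has no chord, so $\mu(z)\ge1$ if the cycle has more than three edges.

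Consider an edge $(a,b)$ removed by a step whose cycle has length $j\ge20$. Call it *early* if the number of edges from $b$ to $z$ along the cycle lies in $[2,j/2-1)$. Call it *late* if the number from $z$ to $a$ does. Each step removes at most 20 edges that are neither early nor late. Reversing the whole graph if necessary, we may assume that there are at least $\gamma/2-10s$ early edges.

*Restricting the range of $\mu$.* Fix a vertex $a$, a length $j$, and a number $t\ge1$. Suppose that $\delta$ early edges with tail $a$ are removed by cycles of length $j$ whose marks satisfy $\mu(z)\le t$.

Take two of them, $(a,b)$ and $(a,b')$, with marks $z$ and $z'$. Both cycles lie in $H_j$. Hence $b'\ne z$ and $(b',z)\notin H$, as either would shorten the first cycle. Likewise $b\ne z'$ and $(b,z')\notin H$. Nor can $H$ contain both $(z,b')$ and $(z',b)$, because these would complete a closed walk with fewer than $j$ edges. So $b'\in M(z)$ or $b\in M(z')$. It follows that $\binom\delta2\le\delta t$, and so $\delta\le3t$.

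Take $t=\mu(a)/(30k)$; if this is less than 1, there are no such edges. Summing over $j\le k$ and over $a$ accounts for at most $\gamma/5$ edges. Let $E^*$ be the set of the other early edges. Then $|E^*|\ge\gamma/4$, and each edge of $E^*$, with tail $a$ and mark $z$, satisfies
$$\mu(z)\le\mu(a)\le30k\,\mu(z).\tag{3}$$

*Counting from below.* Divide $E^*$ into classes according to the tail $a$ and the power of two $J$ with $J\le j<2J$. For $e=(a,b)$, let $R(e)$ consist of the heads $b'$ of edges in its class for which $H_J$ has no walk from $b$ to $b'$ of length in $[1,J/2)$.

We have $b\in R(e)$. Two heads cannot both have such a walk to each other. So a class of size $\delta$ has $\sum_e|R(e)|\ge\delta^2/2$. Each tail has at most $\log k$ classes, and the Cauchy-Schwarz inequality gives
$$\sum_{(a,b)\in E^*}\frac{|R(a,b)|}{\mu(a)}\ \ge\ \frac{|E^*|^2}{4\gamma\log k}\ \ge\ \frac{\gamma}{64\log k}.\tag{4}$$

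*Counting from above.* It remains to show that each step contributes $O(\log k)$ to the left side of (4). Cut its cycle into at most eight arcs of at most $J/4$ edges each. Within an arc, group the edges of $E^*$ removed by this step according to the power of two $T$ with $T\le\mu(a)<2T$. By (3), there are $O(\log k)$ groups.

Let $e_i=(a_i,b_i)$, for $1\le i\le r$, be the edges of one group in order. The sets $R(e_i)$ are disjoint. Indeed, if $i<l$, then every vertex of $R(e_l)$ can be reached from $b_i$ through $a_l$ by a walk in $H_J$ of length in $[1,J/2)$.

Now let $1<i<r-1$ and $v\in R(e_i)$. We have $v\ne a_1$ and $(v,a_1)\notin H$, since otherwise $H_J$ would have a closed walk with fewer than $J$ edges. We also have $v\ne a_r$ and $(a_r,v)\notin H$, by the definition of $R(e_i)$. So if $v$ were adjacent in $H$ to both $a_1$ and $a_r$, then $H$ would contain the path $a_1\to v\to a_r$. This path was present at the time of the step, and would have shortened its cycle. Therefore $v\in M(a_1)\cup M(a_r)$.

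These middle sets thus have total size at most $4T$, and contribute at most 4 to (4). The at most three remaining edges contribute at most 1 each, because $R(e_i)\subseteq M(a_i)$. Each group contributes at most 7, so (4) gives $\gamma=O(s\log^2k)$. ■

**Theorem 7** *In a tie-free election, every shortest-first run has value $\Omega\big(OPT/(n^{1/3}\log^{2/3}n)\big)$.*

**Proof:** Let $Z$ be the value of the run, so that it has at most $Z$ steps. The edges removed by steps of length at most $k$ have total original weight at most $kZ$. By Lemma 6, there are $O(Z\log^2k)$ of them. The remaining graph has no cycle of length at most $k$. By [10], deleting $O(Z\log^2k/k^2)$ further edges, each of weight at most $n$, makes it acyclic. Hence
$$OPT=O\big(k+n\log^2k/k^2\big)\,Z.$$
Take $k=\max\big(3,\lceil(n\log^2n)^{1/3}\rceil\big)$. ■

## Conclusions

We studied the cycle-based bounds of [5] as functions of the number of voters. For large odd $n$, the worst-case ratios are as follows. The guarantees in the last column hold for all tie-free elections, with any number of candidates.

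| Ratio | Example | Guarantee |
|---|---|---|
| $OPT$ to the edge-disjoint bound | $n-2$ | $6n$ |
| $LP$ to $B_k$ | $\Omega(1+n/k^2)$ | $1+O(n/k^2)$ |
| $OPT$ to $B_k$ | $\Omega(n/k^2+\log n)$ | $O(n/k^2+\log n\log\log n)$ |
| $OPT$ to a shortest-first run | $\Omega(n^{1/3})$ | $O(n^{1/3}\log^{2/3}n)$ |
| $OPT$ to $LP$ | $\Omega(\log n)$ | $O(\log n\log\log n)$ |

In particular, no way of packing 3-cycles, including the MaxFlow procedure, can have a guarantee better than linear in $n$. Continuing with shortest cycles reduces the exponent to $1/3$, and solving the linear program makes the loss polylogarithmic.

The factors $\log\log n$ and $\log^{2/3}n$ between the examples and the guarantees remain open. We have also not determined the ratio for the sequential bound of [5, Theorem 2] when its cycles are chosen in the best possible order. Our results place it between $\Omega(\log n)$ and $O(n^{1/3}\log^{2/3}n)$.

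## References

[1] Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *JACM*, 55(5), 2008.

[2] John Bartholdi, III, Craig Tovey, and Michael Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165, 1989.

[3] Chandra Chekuri and Sanjeev Khanna. Edge-disjoint paths revisited. *ACM Transactions on Algorithms*, 3(4), 2007.

[4] Maria Chudnovsky, Paul Seymour, and Blair Sullivan. Cycles in dense digraphs. *Combinatorica*, 28:1–18, 2008.

[5] Vincent Conitzer, Andrew Davenport, and Jayant Kalagnanam. Improved bounds for computing Kemeny rankings. *AAAI*, 2006.

[6] Andrew Davenport and Jayant Kalagnanam. A computational study of the Kemeny rule for preference aggregation. *AAAI*, pages 697–702, 2004.

[7] Cynthia Dwork, Ravi Kumar, Moni Naor, and D. Sivakumar. Rank aggregation methods for the web. *WWW*, pages 613–622, 2001.

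[8] Paul Erdős and Leo Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 9:125–132, 1964.

[9] Guy Even, Joseph Naor, Baruch Schieber, and Madhu Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20:151–174, 1998.

[10] Jacob Fox, Peter Keevash, and Benny Sudakov. Directed graphs without short cycles. *Combinatorics, Probability and Computing*, 19:285–301, 2010.

[11] Jafar Jafarov, Sanchit Kalhan, Konstantin Makarychev, and Yury Makarychev. Correlation clustering with asymmetric classification errors. *ICML*, 2020.

[12] John Kemeny. Mathematics without numbers. *Daedalus*, 88, 1959.

[13] Claire Kenyon-Mathieu and Warren Schudy. How to rank with few errors. *STOC*, 2007.

[14] Alexander Lubotzky, Ralph Phillips, and Peter Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

[15] David McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21:608–610, 1953.

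[16] Dominik Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[17] Paul Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.
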